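\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Optimal stopping on finite-state semi-Markov processes with finite horizon in time nearly linear in the inverse accuracy}
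\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite horizon problem of Chen, Guo and Liao, in which a semi-Markov process (SMP) with nonnegative running and stopping costs may be stopped at its jump epochs. If the expected running cost is finite, an optimal rule is given by one time threshold per state. We compute these thresholds by elimination instead of value iteration. For an SMP with $d$ states, at most $d$ elimination steps give an exactly optimal rule. For arbitrary sojourn distributions, a discrete version finds a rule that is $\eps$-optimal for all initial states and all horizons up to $T$ in $O(d^2\kappa(d+\log\Lambda)\log^3(2d\kappa))$ exact real operations. Here $\kappa=T\|c\|/\eps$, $c$ is the cost rate, and $T/\Lambda$ is a known lower bound for the means of the sojourn times truncated at $T$. The algorithm reads $O(d^2\kappa\log\Lambda)$ values of the semi-Markov kernel. For $d\geq3$ and large $\kappa$ and $\Lambda$, this number is optimal among deterministic algorithms up to a constant factor. On a Borel state space with bounded cost rate, $\lceil\kappa\rceil$ linear first-passage steps give an $\eps$-optimal rule, with no condition on the kernel.
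\end{abstract}

\section{Introduction}

In an optimal stopping problem with a deadline, the decision depends on the remaining time as well as on the state. Even for finitely many states, the unknown is therefore a function of a continuous variable. Without a deadline, finite Markov chains can be treated by exact finite procedures (Sonin \cite{S99}; Miclo \& Villeneuve \cite{MV19}). With a deadline, one usually iterates the optimality equation or discretizes time. For semi-Markov processes (SMPs) this is delicate, since sojourn times may have atoms, may live on very different scales, and may be much shorter than the horizon.

Optimal stopping of SMPs was studied with infinite horizon by Boshuizen \& Gouweleeuw \cite{BG93} and Chen et al.\ \cite{CGL21}, and with a finite horizon $T$ by Chen et al.\ \cite{CGL}. Under a regularity condition on the kernel $Q$, the last paper proves that value iteration converges and that a hitting time is optimal. If the cost rate $c$ and the stopping cost $g$ are bounded and $\beta:=\sup_xQ(T,E|x)<1$, it obtains an $\eps$-optimal hitting time after
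\begin{equation}\label{Neps}
N_\eps=\left\lceil\frac{1}{\log(1/\beta)}\log\frac{T\|c\|+\|g\|+1}{\eps(1-\beta)}\right\rceil
\end{equation}
iterations on functions of time and state. For exponential sojourn times of rate $q$, this number is exponential in $qT$. A better estimate can help only so far, because value iteration may need as many iterations as there are jumps before $T$, up to a constant factor (Remark \ref{rem-vi}).

The other general methods known to us also pay for the jumps. The quantization scheme of de Saporta et al.\ \cite{SDG10} uses one stage per jump, and Fan et al.\ \cite{FKM05} use Laplace transforms inside successive approximations for a related routing problem. Mercier \cite{M08} bounds solutions of Markov renewal equations by rounding the sojourn times to a uniform grid. Problems on such a grid can be solved by fast convolution, both in the linear case (Kordalis \& Trevezas \cite{KT26}) and with control (Dean \cite{D10}; Samaranayake et al.\ \cite{SBB12}). Let $d$ be the number of states, let $\kappa=T\|c\|/\eps$, and let $\Lambda$ be the bound on the number of jumps defined in \eqref{Lambda}. Rounding moves the clock by up to one mesh per jump, so the guarantee obtained in this way requires about $\kappa\Lambda$ grid points and $d^2\kappa\Lambda$ operations.

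Our main result (Theorem \ref{thm-fast}) is that, for every SMP with $d$ states, an $\eps$-optimal rule and a uniform $\eps$-approximation of the value function can be computed with
\[
O\big(d^2\kappa\,(d+\log\Lambda)\log^3(2d\kappa)\big)\ \text{exact real operations, from}\ O(d^2\kappa\log\Lambda)\ \text{values of }Q.
\]
Neither $\beta<1$ nor any smoothness of $Q$ is required. For $d\geq3$ and large $\kappa$ and $\Lambda$, every deterministic algorithm that accesses $Q$ through its values needs that many values, up to a constant factor (Theorem \ref{thm-lower}). The algorithm discretizes a procedure that finds an exactly optimal rule in at most $d$ steps. On a Borel state space with bounded $c$, a variant of the procedure finds an $\eps$-optimal rule in $\lceil\kappa\rceil$ linear first-passage steps, without the regularity condition, the condition $\beta<1$ or the boundedness of $g$ (Theorem \ref{thm-finite}).

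Several ideas are borrowed. We write the value function as the expected running cost up to a running infimum of thresholds. This is the mechanism of Bank \& El Karoui \cite{BK04} and Bank \& F\"ollmer \cite{BF03}, with the horizon as the parameter. Removing states in the order of an index is the scheme of Varaiya et al.\ \cite{VWB85} for Gittins indices; see Gast et al.\ \cite{GGK23} for its implementation by rank-one updates. Smoothed stopping boundaries appear in Reppen et al.\ \cite{RST22}, and our Fourier tools are standard \cite{AW92,B70,TW14}. As far as we know, the new parts are the elimination formula for time thresholds, its stable discretization, and the two complexity bounds. The main difficulty is that each elimination step combines a convolution with a cut in time. We replace the cut by a logistic function, which is bounded by one in a complex strip, so that successive cuts do not reduce the analyticity of the solution.

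Section 2 states the problem. Section 3 develops threshold rules, and Section 4 shows how to evaluate them quickly. The main results and the algorithm are in Section 5.

\section{The stopping problem on semi-Markov processes}

{\bf Notation.} We write $x^+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $\inf\emptyset=\infty$. The supremum norm of a real function is $\|\cdot\|$, and the Euclidean norm is $|\cdot|_2$. All constants in $O(\cdot)$ are absolute.

We use the model of \cite{CGL}. Let $E$ be a Borel space and $Q$ a semi-Markov kernel with $Q(0,E|x)=0$ and $Q(\infty,E|x)=1$. Under $\PP_x$ we have $X_0=x$ and
\[
\PP_x(T_{n+1}\leq t,\ X_{n+1}\in B\,|\,\cF_n)=Q(t,B|X_n),\qquad \cF_n:=\sigma(X_0,T_1,X_1,\ldots,T_n,X_n).
\]
The jump epochs are $S_0=0$ and $S_n=T_1+\cdots+T_n$, and $X(t)=X_n$ for $S_n\leq t<S_{n+1}$. Let $\Gamma$ be the set of $(\cF_n)$-stopping times with values in $\{0,1,\ldots,\infty\}$. We put $S_\tau=\infty$ on $\{\tau=\infty\}$.

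The cost rate $c$ and the stopping cost $g$ are Borel functions from $E$ to $[0,\infty)$. The running cost up to time $t$ is
\[
A(t):=\sum_{n\geq0}c(X_n)\big((t-S_n)^+\wedge T_{n+1}\big).
\]
If $S_n\to\infty$, as is assumed in \cite{CGL}, then $A(t)=\int_0^tc(X(r))\,\dd r$. We also allow explosion, after which no cost accrues. Fix $T>0$. For a horizon $s\in[0,T]$ and $\tau\in\Gamma$, let
\[
R^s_\tau:=\begin{cases}A(S_\tau)+g(X_\tau),&S_\tau<s,\\ A(s),&S_\tau\geq s,\end{cases}
\qquad V^\tau(s,x):=\EE_x[R^s_\tau],\qquad V^*(s,x):=\inf_{\tau\in\Gamma}V^\tau(s,x).
\]
Replacing $\tau$ by $\tau\wedge\inf\{n:S_n\geq s\}$ does not change $R^s_\tau$. So for a nonexplosive SMP all our stopping times can be made finite. The next assumption is in force throughout, and it holds whenever $c$ is bounded.

\begin{assumption}\label{ass}
$\EE_x[A(T)]<\infty$ for every $x\in E$.
\end{assumption}

\begin{defn}
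A \emph{threshold rule} is a Borel function $b:E\to[0,T]\cup\{\infty\}$. For the horizon $s$ it prescribes the hitting time
\[
\tau^s_b:=\inf\{n\geq0:\ s-S_n\geq b(X_n)\}.
\]
The rule is \emph{$\eps$-optimal} if $V^{\tau_b^s}(s,x)\leq V^*(s,x)+\eps$ for all $(s,x)\in[0,T]\times E$. It is \emph{optimal} if this holds with $\eps=0$.
\end{defn}

When $c$ is bounded we put $\kappa:=T\|c\|/\eps$. We assume $\kappa\geq1$, since otherwise never stopping is $\eps$-optimal. When $E$ is finite, $\Lambda\geq2$ denotes a given number such that
\begin{equation}\label{Lambda}
\EE_x[T_1\wedge T]\geq T/\Lambda,\qquad x\in E.
\end{equation}
Such a number always exists, and the expected number of jumps before $T$ is at most $2\Lambda$ (see the proof of Lemma \ref{lem-round}). If $Q(\delta,E|x)\leq1-\epsilon_0$ for all $x$ and some $\delta\in(0,T]$, which is the regularity condition of \cite{CGL}, one can take $\Lambda=\max\{2,T/(\delta\epsilon_0)\}$. In particular, $\Lambda=\max\{2,1/(1-\beta)\}$ is admissible when $\beta<1$.

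An \emph{operation} is an exact arithmetic operation or comparison of real numbers, or an evaluation of $\exp$, $\log$, $\sin$ or $\cos$. A \emph{kernel value} is a number $Q(t,\{y\}|x)$ with $t\in[0,\infty]$ and $x,y\in E$.

The value iteration of \cite{CGL} is $V_0^*=0$, $V^*_{n+1}=\GG V_n^*$, where for Borel $u\geq0$ with $u(0,\cdot)=0$,
\[
\GG u(s,x):=\min\Big\{g(x),\ \EE_x\big[A(s\wedge S_1)+u((s-S_1)^+,X_1)\big]\Big\}.
\]
After $n$ iterations one stops on $D_n:=\{(s,x)\in(0,T]\times E:\GG V_n^*(s,x)=g(x)\}$.

\begin{rem}\label{rem-vi}
(a) Take one state, $T=c=1$, $g=1/2$, and sojourn times equal to $1/\Lambda$. Then $V_n^*(s)=\min\{s,n/\Lambda,1/2\}$. As long as $n+1<\Lambda/2$, the set $D_n$ is empty and its hitting time loses $1/2$.

(b) Exact optimality of the hitting time of $D_n$, with $n=N_\eps$, is proved in \cite{CGL} when the infimum of $g-\GG V^*_n$ outside $D_n$ exceeds $\eps$. For bounded $c$, induction shows that $\GG V_n^*(\cdot,x)$ is continuous and vanishes at $0$. This gap condition therefore fails as soon as $D_n$ contains a point with $g(x)>0$.
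\end{rem}

\section{On threshold rules}

For a threshold rule $b$, define
\[
Z_b:=\inf_{n\geq0}\big(S_n+b(X_n)\big),\qquad W_b(s,x):=\EE_x\big[A(s\wedge Z_b)\big],\quad s\in[0,T].
\]
The function $W_b$ does not involve $g$. In the variable $s$ it is continuous and nondecreasing, it vanishes at $0$, and it is $\|c\|$-Lipschitz if $c$ is bounded. Since $Z_b\leq b(X_0)$, the function $W_b(\cdot,x)$ is constant on $[b(x),T]$. Also, $b'\leq b$ implies $W_{b'}\leq W_b$.

For $\sigma\in\Gamma$ let $Z_b^\sigma:=\inf_{n\geq\sigma}(S_n+b(X_n))$. If $r$ is $\cF_\sigma$-measurable with values in $[0,T]$, the strong Markov property gives
\begin{equation}\label{markov}
\EE_x\big[A((S_\sigma+r)\wedge Z^\sigma_b)\,\big|\,\cF_\sigma\big]=A(S_\sigma)+W_b(r,X_\sigma)\qquad\text{on }\{\sigma<\infty\}.
\end{equation}

Our first result shows that an error in the choice of the thresholds is paid once, however many jumps occur.

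\begin{prop}\label{prop-ver}
Let $b$ be a threshold rule and $\eta_1,\eta_2\geq0$. Suppose that
\[
W_b(T,\cdot)\leq g+\eta_1\ \text{ on }E,\qquad W_b(T,\cdot)\geq g-\eta_2\ \text{ on }\{b<\infty\}.
\]
Then, for all $(s,x)\in[0,T]\times E$,
\[
W_b(s,x)-\eta_1\leq V^*(s,x)\leq V^{\tau_b^s}(s,x)\leq W_b(s,x)+\eta_2.
\]
In particular, $b$ is $(\eta_1+\eta_2)$-optimal.
\end{prop}

\begin{proof}
Let $\tau\in\Gamma$. On $\{S_\tau\geq s\}$ we have $A(s\wedge Z_b)\leq A(s)=R_\tau^s$. On $\{S_\tau<s\}$, the inequality $Z_b\leq Z_b^\tau$ and \eqref{markov} give
\[
\EE_x[A(s\wedge Z_b)\,|\,\cF_\tau]\leq A(S_\tau)+W_b(s-S_\tau,X_\tau)\leq R^s_\tau+\eta_1.
\]
Taking expectations proves the first inequality.

Now let $\tau=\tau_b^s$, so that $S_n+b(X_n)>s$ for $n<\tau$. On $\{S_\tau\geq s\}$ this implies $Z_b\geq s$, and hence $A(s\wedge Z_b)=R^s_\tau$. On $\{S_\tau<s\}$ it implies $s\wedge Z_b=s\wedge Z^\tau_b$. There we also have $s-S_\tau\geq b(X_\tau)$, so
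\[
\EE_x[A(s\wedge Z_b)\,|\,\cF_\tau]=A(S_\tau)+W_b(T,X_\tau)\geq R^s_\tau-\eta_2.
\]
This proves the last inequality.
\end{proof}

If thresholds are added in increasing order, $W_b$ changes by an explicit first-passage term.

\begin{lem}\label{lem-elim}
Let $b$ be a threshold rule whose finite values are at most $a\in[0,T]$, and let $B\supset\{b<\infty\}$ be a Borel set. Put $b'=b\wedge a$ on $B$, $b'=\infty$ outside $B$, and $\sigma=\inf\{n\geq0:X_n\in B\}$. Then
\begin{equation}\label{elim}
W_{b'}(s,x)=W_b(s,x)-\EE_x\Big[\one_{\{S_\sigma+a<s\}}\big(W_b(s-S_\sigma,X_\sigma)-W_b(a,X_\sigma)\big)\Big].
\end{equation}
In particular, $W_{b'}=W_b$ on $[0,a]\times E$.
\end{lem}

\begin{proof}
We have $Z_{b'}=Z_b\wedge(S_\sigma+a)$, and $Z_b=Z_b^\sigma$ on $\{\sigma<\infty\}$. Thus
\[
A(s\wedge Z_b)-A(s\wedge Z_{b'})=\one_{\{S_\sigma+a<s\}}\big(A(s\wedge Z^\sigma_b)-A((S_\sigma+a)\wedge Z^\sigma_b)\big).
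\]
Apply \eqref{markov} with $r=(s-S_\sigma)^+$ and with $r=a$.
\end{proof}

\begin{defn}
An \emph{elimination sequence} is a finite list $(x_1,b_1),(x_2,b_2),\ldots$ with distinct states $x_k$ and $0=:b_0\leq b_1\leq b_2\leq\cdots\leq T$. Put $B_k=\{x_1,\ldots,x_k\}$. The $k$-th rule of the sequence equals $b_i$ at $x_i$ for $i\leq k$, and $\infty$ outside $B_k$. Its function $W_b$ is denoted by $W_k$. In particular, $W_0(s,x)=\EE_x[A(s)]$.
\end{defn}

Let $\sigma_k=\inf\{n\geq0:X_n\in B_k\}$. Put $\rho_k=S_{\sigma_k}$ if $\sigma_k<\infty$ and $X_{\sigma_k}=x_k$, and $\rho_k=\infty$ otherwise. Let $H_k(\dd t|x)=\PP_x(\rho_k\in\dd t)$ on $[0,\infty)$. This is the defective law of the time needed to reach $x_k$ before $B_{k-1}$. For $y\in B_{k-1}$ the function $W_{k-1}(\cdot,y)$ is constant on $[b_k,T]$, so \eqref{elim} becomes
\begin{equation}\label{elim1}
W_k(s,x)=W_{k-1}(s,x)-\int_{[0,s]}\big(W_{k-1}(s-t,x_k)-W_{k-1}(b_k,x_k)\big)^+H_k(\dd t|x).
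\end{equation}
We shall also use the formula
\begin{equation}\label{records}
W_k(s,x)=\EE_x\Big[A\Big(s\wedge\min_{i\leq k}(\rho_i+b_i)\Big)\Big].
\end{equation}
To see it, suppose that $X_n=x_j$ with $j\leq k$. Then $\sigma_j\leq n$ and $X_{\sigma_j}=x_i$ for some $i\leq j$. Hence $\sigma_i=\sigma_j$ and $\rho_i+b_i\leq S_n+b_j$. Conversely, every finite $\rho_i+b_i$ is one of the terms in the infimum that defines $Z_b$.

\section{On elimination in the transform domain}

In this section $E$ has $d$ elements, $T=\|c\|=1$, \eqref{Lambda} holds, and $0<\eta\leq1/8$. We approximate the functions $W_k$ of an arbitrary elimination sequence within $3\eta$. The three errors come from rounding, smoothing and sampling.

We begin with the rounding. Let $L=\lceil\log_2\Lambda\rceil$ and $m=\lceil8/\eta\rceil$. Divide each of the $L+1$ blocks $(0,2^{-L}]$ and $(2^{-l},2^{1-l}]$, $1\leq l\leq L$, into $m$ left-open cells of equal length. For $t>0$ let $\psi(t)$ be the right end of the cell containing $t\wedge1$. Then
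\begin{equation}\label{psi}
0\leq\psi(t)-t\leq(t+1/\Lambda)/m,\qquad 0<t\leq1.
\end{equation}
Let $Q'$ be the kernel of $(\psi(T_1),X_1)$. It is determined by $d^2m(L+1)$ kernel values, taken at the interior nodes and at $\infty$. Let $W'_b$ and $W'_k$ be the functions of Section 3 for $Q'$.

\begin{lem}\label{lem-round}
For every threshold rule $b$ we have $\|W_b-W_b'\|\leq\eta$.
\end{lem}

\begin{proof}
Replacing each $T_n$ by $T_n\wedge1$ changes neither $1\wedge Z_b$ nor $A$ on $[0,1]$, so assume $T_n\leq1$. Construct the rounded process with the same states and with $T'_n=\psi(T_n)$. Let $N=\inf\{n:S_n\geq1\}$. By \eqref{Lambda},
\[
\EE_x[N]/\Lambda\leq\sum_{n\geq1}\EE_x[T_n\one_{\{N\geq n\}}]\leq2.
\]
Hence \eqref{psi} shows that $D:=S_N'-S_N$ satisfies $\EE_x[D]\leq4/m\leq\eta/2$.

Let $\theta$ be the piecewise linear map with $\theta(S_n)=S'_n$. Its slopes are at least one. For $t\leq1$, both $A'(\theta(t))-A(t)$ and $A'(\theta(t))-A'(t)$ lie in $[0,\theta(t)-t]\subset[0,D]$. Thus $|A'(t)-A(t)|\leq D$. Indices $n\geq N$ do not affect $s\wedge Z_b$ or $s\wedge Z'_b$, so these two times also differ by at most $D$. Since $A$ is $1$-Lipschitz, $|A'(s\wedge Z_b')-A(s\wedge Z_b)|\leq2D$. Take expectations.
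\end{proof}

For the rest of this section, $\PP_x$, $\EE_x$ and $H_k$ refer to the kernel $Q'$, whose sojourn times are bounded away from zero. The symbol $W_k$ still refers to $Q$. Put
\begin{equation}\label{param}
\lambda=1+\log(2d+2),\quad h=\frac{\eta}{2\lambda},\quad \gamma=6\lambda+4\log\frac1\eta,\quad M=2^{\lceil\log_2(6\gamma/h)\rceil},\quad\Delta=\frac8M.
\end{equation}
Then $m\leq M=O(\eta^{-1}\log(2d)\log(d/\eta))$, and
\begin{equation}\label{ineq}
\gamma\geq8,\qquad \Delta\leq\eta,\qquad \pi h/\Delta\geq2\gamma,\qquad h\gamma\leq2/3,\qquad d^2Me^{-\gamma}\leq\eta.
\end{equation}
The first three inequalities are immediate. The fourth follows from $h\gamma\leq3\eta+\eta\log(1/\eta)\leq(3+\log8)/8$. For the fifth, $M\leq12\gamma/h$ and $\gamma\leq e^{\gamma/2}$ give $d^2Me^{-\gamma}\leq24d^2\lambda e^{-3\lambda}\eta$, while $24d^2\leq e^{2\lambda}$ and $\lambda\leq e^\lambda$.

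Next we smooth the cuts. Let $\varphi(r)=1/(1+e^{-r})$ be the logistic distribution function, and put
\[
\ell(s)=h^{-1}\varphi'(s/h),\qquad p_k(s)=\varphi((s-b_k)/h).
\]
For real $r$ and $|y|\leq\pi/2$, the number $e^{-r-\ii y}$ has nonnegative real part, so $|\varphi(r+\ii y)|\leq1\wedge e^r$. Moreover, $1-\varphi(v)=\varphi(-v)$ and $\varphi'(v)=\varphi(v)\varphi(-v)$. On the strip $\Pi=\{s\in\CC:|\operatorname{Im}s|<\pi h/2\}$ we therefore have
\begin{equation}\label{strip}
|p_k(s)|\leq1,\qquad|1-p_k(s)|\leq1,\qquad|\ell(s)|\leq h^{-1}e^{-|\operatorname{Re}s|/h}.
\end{equation}
For $s\in\Pi$ define
\begin{align*}
u_k(s,x)&:=\EE_x\bigg[\int_0^\infty c(X(t))\,\ell(s-t)\prod_{i\leq k:\ \rho_i\leq t}\big(1-p_i(s-\rho_i)\big)\,\dd t\bigg],\\
U_k(s,x)&:=\int_{-\infty}^0u_k(s+r,x)\,\dd r.
\end{align*}
Let $\cA$ be the set of holomorphic functions $w$ on $\Pi$ such that $|w(s)|\leq2\omega(\operatorname{Re}s)$, where $\omega(r)=e^{\gamma r-\gamma|r|/2}$.

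\begin{lem}\label{lem-smooth}
For every elimination sequence and every $x\in E$, the following statements hold.
\begin{itemize}
\item[\rm(a)] The functions $u_k(\cdot,x)$, $U_k(\cdot,x)$ and $p_ku_{k-1}(\cdot,x)$ belong to $\cA$.
\item[\rm(b)] For $s\in\RR$ and $k\geq1$,
\[
u_k(s,x)=u_{k-1}(s,x)-\int_{[0,\infty)}p_k(s-t)\,u_{k-1}(s-t,x_k)\,H_k(\dd t|x).
\]
\item[\rm(c)] For $s\in[0,1]$, $|U_k(s,x)-W'_k(s,x)|\leq\eta$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $v=\operatorname{Re}s$. By \eqref{strip} and $1/h\geq3\gamma/2$,
\[
|u_k(s,x)|\leq\int_0^\infty h^{-1}e^{-|v-t|/h}\,\dd t\leq2(1\wedge e^{v/h})\leq2\omega(v).
\]
Multiplication by $p_k$ preserves this bound. Since $\omega(v+r)\leq\omega(v)e^{\gamma r/2}$ for $r\leq0$, we get $|U_k(s,x)|\leq(4/\gamma)\omega(v)$. The integrands are holomorphic in $s$ and locally uniformly dominated, so the integrals are holomorphic.

(b) By definition, $u_{k-1}(s,x)-u_k(s,x)$ equals
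\[
\EE_x\bigg[\one_{\{\rho_k<\infty\}}\,p_k(s-\rho_k)\int_{\rho_k}^\infty c(X(t))\,\ell(s-t)\prod_{i<k:\ \rho_i\leq t}\big(1-p_i(s-\rho_i)\big)\,\dd t\bigg].
\]
On $\{\rho_k<\infty\}$ the set $B_{k-1}$ has not been visited up to $\sigma_k$. So for $i<k$, the difference $\rho_i-\rho_k$ is the time $\rho_i$ of the process restarted from $x_k$ at $\sigma_k$. Substitute $t=\rho_k+t'$ and use the strong Markov property.

(c) Let $\xi_0,\ldots,\xi_k$ be independent logistic variables, independent of the SMP. Then $\ell$ is the density of $h\xi_0$, and $1-p_i(v-\rho_i)$ is the conditional probability, given the SMP, that $v<\rho_i+b_i+h\xi_i$. In $U_k(s,x)=\int_{-\infty}^su_k(v,x)\,\dd v$ we may thus write $v=t+h\xi_0$. With $\tilde b_i=b_i+h\xi_i-h\xi_0$, this gives
\begin{align*}
U_k(s,x)&=\EE_x\bigg[\int_0^\infty c(X(t))\,\one_{\{t\leq s-h\xi_0\}}\prod_{i\leq k}\one_{\{t<\rho_i\text{ or }t<\rho_i+\tilde b_i\}}\,\dd t\bigg]\\
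&=\EE_x\Big[A\Big((s-h\xi_0)^+\wedge\min_{i\leq k}(\rho_i+\tilde b_i^+)\Big)\Big].
\end{align*}
The argument of $A$ differs from the one in \eqref{records} by at most $2h\max_i|\xi_i|$. Finally,
\[
\EE\Big[\max_{0\leq i\leq k}|\xi_i|\Big]\leq\int_0^\infty\min\{1,(2d+2)e^{-r}\}\,\dd r=\lambda,
\]
and $2h\lambda=\eta$.
\end{proof}

We now sample these functions. Let
\[
J=\Delta\ZZ\cap[-4,4),\qquad I=J\cap[0,1],\qquad z_j=\gamma+\ii\pi j/4\quad(-M/2\leq j<M/2).
\]
The set $J$ has $M$ points, and $0,1\in I$. Products and quotients of vectors in $\CC^M$ are taken componentwise. Define $\sD:\CC^J\to\CC^M$ and its inverse by
\[
(\sD w)_j=\Delta\sum_{s\in J}e^{-z_js}w(s),\qquad(\sD^{-1}v)(s)=\frac18\sum_je^{z_js}v_j.
\]
Thus $\sD$ is multiplication by $e^{-\gamma s}$, followed by a multiple of the unitary discrete Fourier transform. Both $\sD$ and $\sD^{-1}$ can be applied in $O(M\log M)$ operations. The operator
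\[
\sP_kv:=\sD(p_k\,\sD^{-1}v)
\]
is unitarily equivalent to multiplication by $p_k$ on $\CC^J$. As $0\leq p_k\leq1$ on $J$, both $\sP_k$ and $\mathrm{Id}-\sP_k$ have Euclidean operator norm at most one. For $w\in\cA$ let $\hat w\in\CC^M$ be given by $\hat w_j=\int_\RR e^{-z_js}w(s)\,\dd s$. The next lemma is the usual estimate for the trapezoidal rule in a strip \cite{TW14}.

\begin{lem}\label{lem-sample}
If $w\in\cA$, then $|\sD w-\hat w|_2\leq\zeta:=4\sqrt M\,e^{-2\gamma}$.
\end{lem}

\begin{proof}
The function $f(s)=e^{-\gamma s}w(s)$ satisfies $|f(s)|\leq2e^{-\gamma|\operatorname{Re}s|/2}$ on $\Pi$. Let $F(\theta)=\int_\RR e^{-\ii\theta s}f(s)\,\dd s$. Moving the path of integration to $\operatorname{Im}s=\pm h$ gives $|F(\theta)|\leq(8/\gamma)e^{-h|\theta|}\leq e^{-h|\theta|}$. For $\theta=\pi j/4$ we have $F(\theta)=\hat w_j$ and $|\theta|\leq\pi/\Delta$. By Poisson summation and \eqref{ineq},
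\[
\Big|\Delta\sum_{s\in\Delta\ZZ}e^{-\ii\theta s}f(s)-\hat w_j\Big|\leq\sum_{n\neq0}|F(\theta+2\pi n/\Delta)|\leq\frac{2e^{-2\gamma}}{1-e^{-4\gamma}}\leq\frac52e^{-2\gamma}.
\]
The terms with $s\notin J$ contribute at most
\[
\frac{4\Delta e^{-2\gamma}}{1-e^{-\gamma\Delta/2}}\leq4\Big(\Delta+\frac2\gamma\Big)e^{-2\gamma}\leq\frac32e^{-2\gamma}.
\]
So each component of $\sD w-\hat w$ has modulus at most $4e^{-2\gamma}$.
\end{proof}

Let $\hat H_k(x)\in\CC^M$ have the components $\int e^{-z_jt}H_k(\dd t|x)$. For $f:E\to\CC^M$ put $\|f\|=\max_x|f(x)|_2$, and define the discrete elimination step by
\[
(\sL_kf)(x):=f(x)-\hat H_k(x)\cdot\sP_k f(x_k).
\]
The obvious bound $\|\sL_k\|\leq2$ would allow errors to grow like $2^d$. In fact they grow only linearly.

\begin{lem}\label{lem-stab}
For $l\leq k$ we have $\|\sL_k\cdots\sL_{l+1}\|\leq2(k-l)+1$.
\end{lem}

\begin{proof}
The case $k=l$ is trivial, so let $k>l$. Fix $f_l$, and put $f_i=\sL_if_{i-1}$ for $l<i\leq k$. Define
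\[
(\sK f)(x)_j=\sum_{y\in B_k}\EE_x\big[e^{-z_jS_{\sigma_k}}\one_{\{\sigma_k<\infty,\,X_{\sigma_k}=y\}}\big]f(y)_j.
\]
For every $j$, the coefficient of $f(y)_j$ has modulus at most $\PP_x(\sigma_k<\infty,X_{\sigma_k}=y)$. Hence $\|\sK f\|\leq\max_{y\in B_k}|f(y)|_2$.

For $i\leq k$ we have $\sigma_k\leq\sigma_i$. By the strong Markov property, $\sK$ therefore fixes every function $x\mapsto\hat H_i(x)\cdot v$ with $v\in\CC^M$. Since $f_k-f_l$ is a sum of such functions,
\[
f_k=f_l-\sK f_l+\sK f_k.
\]
Now $\hat H_i$ vanishes on $B_{i-1}$, and all components of $\hat H_i(x_i)$ equal one. So $f_k(x_i)=f_l(x_i)$ for $i\leq l$, and $f_k(x_i)=(\mathrm{Id}-\sP_i)f_{i-1}(x_i)$ for $l<i\leq k$. It follows that
\[
\|f_k\|\leq2\|f_l\|+\max_{l\leq i<k}\|f_i\|,
\]
and induction on $k$ completes the proof.
\end{proof}

Write $\hat u_k(x)$ for the transform of $u_k(\cdot,x)$, and $z$ for the vector $(z_j)$. The quantities that we compute are
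\begin{equation}\label{scheme}
a_0=\hat u_0,\qquad a_k=\sL_ka_{k-1},\qquad\widetilde W_k(s,x)=\operatorname{Re}\,\big(\sD^{-1}(a_k(x)/z)\big)(s),\quad s\in I.
\end{equation}

\begin{prop}\label{prop-scheme}
For every elimination sequence, the following statements hold.
\begin{itemize}
\item[\rm(a)] $|\widetilde W_k-W_k|\leq3\eta$ on $I\times E$.
\item[\rm(b)] $\widetilde W_0$ can be computed from $d^2m(L+1)$ kernel values in $O(d^3M+d^2LM\log M)$ operations. When $(x_k,b_k)$ is supplied, $\widetilde W_k$ can be computed in $O(d^2M+dM\log M)$ further operations.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $w=u_{k-1}(\cdot,x_k)$. Transforming Lemma \ref{lem-smooth}(b) gives $\hat u_k=\sL_k\hat u_{k-1}-e_k$, where $e_k(x)=\hat H_k(x)\cdot(\widehat{p_kw}-\sP_k\hat w)$. We have
\[
\widehat{p_kw}-\sP_k\hat w=\big(\widehat{p_kw}-\sD(p_kw)\big)+\sP_k(\sD w-\hat w).
\]
Lemmas \ref{lem-smooth}(a) and \ref{lem-sample} thus give $\|e_k\|\leq2\zeta$. By Lemma \ref{lem-stab},
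\[
\|a_k-\hat u_k\|=\Big\|\sum_{l=1}^k\sL_k\cdots\sL_{l+1}e_l\Big\|\leq2k^2\zeta\leq2d^2\zeta.
\]
The transform of $U_k(\cdot,x)$ is $\hat u_k(x)/z$, and $|z_j|\geq8$. Another use of Lemma \ref{lem-sample} gives
\[
|a_k(x)/z-\sD U_k(\cdot,x)|_2\leq d^2\zeta/4+\zeta\leq2d^2\zeta.
\]
For $s\in I$ we have $|(\sD^{-1}v)(s)|\leq e^\gamma\sqrt M\,|v|_2/8$. Therefore $|\widetilde W_k-U_k|\leq d^2Me^{-\gamma}\leq\eta$ on $I\times E$. Now apply Lemmas \ref{lem-smooth}(c) and \ref{lem-round}.

(b) We first compute the matrices $\hat Q_j(x,y)=\int e^{-z_jt}Q'(\dd t,\{y\}|x)$. Fix $x$, $y$ and a block. The atoms in this block lie at points $t_0+n\delta$, $1\leq n\leq m$, and have masses $q_n$, say. They contribute
\[
e^{-z_jt_0}\sum_{n=1}^m\big(q_ne^{-\gamma n\delta}\big)e^{-\ii\pi\delta jn/4}.
\]
The identity $2jn=j^2+n^2-(j-n)^2$ turns these sums, for all $j$ together, into one convolution of length $O(M)$, as in Bluestein \cite{B70}. So all the $\hat Q_j$ cost $O(d^2LM\log M)$ operations.

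Fix $j$ and consider the absolutely convergent sums
\[
G_k(x,y)=\EE_x\Big[\sum_{n<\sigma_k}e^{-z_jS_n}\one_{\{X_n=y\}}\Big],\qquad\sigma_0=\infty.
\]
The matrix $G_0=(\mathrm{Id}-\hat Q_j)^{-1}$ costs $O(d^3)$ operations. The logistic density has the two-sided Laplace transform $\pi v/\sin(\pi v)$ for $|\operatorname{Re}v|<1$, and $0<h\gamma<1$. Hence
\begin{equation}\label{a0}
a_0(x)_j=\frac{\pi h}{\sin(\pi hz_j)}\sum_{y}G_0(x,y)\,c(y)\Big(1-\sum_{y'}\hat Q_j(y,y')\Big).
\end{equation}
This proves the first assertion.

By the strong Markov property at $\sigma_k$, and since $G_k(x,x_k)=0$,
\begin{equation}\label{pivot}
G_k(x,y)=G_{k-1}(x,y)-\hat H_k(x)_j\,G_{k-1}(x_k,y),\qquad G_{k-1}(x,x_k)=\hat H_k(x)_j\,G_{k-1}(x_k,x_k).
\end{equation}
If the pivot $G_{k-1}(x_k,x_k)$ were zero, its whole column would vanish. This would contradict the identity
\[
G_{k-1}(x_k,x_k)=1+\sum_y\hat Q_j(x_k,y)G_{k-1}(y,x_k).
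\]
So \eqref{pivot} yields $\hat H_k(\cdot)_j$ and $G_k$ in $O(d^2)$ operations for each $j$. Then \eqref{scheme} requires $O(d)$ fast Fourier transforms.
\end{proof}

\section{Characterization and computation of optimal stopping times}

We first describe the optimal stopping set and the value function in terms of thresholds.

\begin{thm}[Optimal stopping time]\label{thm-rep}
Suppose that Assumption \ref{ass} holds, and let
\[
b^*(x):=\inf\{s\in[0,T]:V^*(s,x)=g(x)\}.
\]
Then $V^*(s,x)=g(x)$ if and only if $s\geq b^*(x)$, and $b^*$ is a threshold rule that solves
\begin{equation}\label{index}
W_b(T,\cdot)\leq g\ \text{ on }E,\qquad W_b(T,\cdot)=g\ \text{ on }\{b<\infty\}.
\end{equation}
Every threshold rule $b$ that solves \eqref{index} is optimal and satisfies $W_b=V^*$.
\end{thm}

\begin{proof}
The last sentence follows from Proposition \ref{prop-ver}. For the rest we need the optimality of the hitting time of $\{V^*=g\}$, which is proved in \cite{CGL} for regular kernels. We recall the standard martingale argument, as it does not use regularity.

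The iterates $V_n^*$ increase to a Borel function $V=\GG V$, with $V(s,x)\leq\EE_x[A(s)]$. For fixed $n$, the variables
\[
Y_k=A(s\wedge S_k)+V^*_{n-k}((s-S_k)^+,X_k),\qquad 0\leq k\leq n,
\]
form a submartingale, and $Y_{\tau\wedge n}\leq R^s_\tau$ for every $\tau\in\Gamma$. Hence $V\leq V^*$. Now define $Y_k$ for all $k$ with $V$ in place of $V_{n-k}^*$, and let
\[
\tau^*=\inf\{n:S_n<s,\ V(s-S_n,X_n)=g(X_n)\}.
\]
Then $Y_{k\wedge\tau^*}$ is a nonnegative martingale whose lower limit is at least $R^s_{\tau^*}$. By Fatou's lemma, $V^{\tau^*}(s,x)\leq V(s,x)$. Thus $V=V^*$, and $\tau^*$ is optimal for the horizon $s$.

Put $\tilde R^s_\tau=A(S_\tau)+g(X_\tau)$ if $\tau<\infty$, and $\tilde R^s_\tau=A(s)$ otherwise. Then $\tilde R^s_\tau\geq R^s_\tau=\tilde R^s_{\tau'}$, where $\tau'$ equals $\tau$ on $\{S_\tau<s\}$ and $\infty$ elsewhere. So $V^*(s,x)=\inf_\tau\EE_x[\tilde R^s_\tau]$. For $r<r'$,
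\begin{equation}\label{incr}
\tilde R^{r'}_\tau=\tilde R^r_\tau+(A(r')-A(r))\one_{\{\tau=\infty\}}.
\end{equation}
By Assumption \ref{ass}, $V^*(\cdot,x)$ is therefore nondecreasing and continuous. As $V^*\leq g$, this proves the first assertion and the measurability of $b^*$.

The time $\tau_s:=\tau^s_{b^*}$ can differ from $\tau^*$ only if $\tau^*=\infty$, $S_{\tau_s}=s$ and $b^*(X_{\tau_s})=0$. In that case $g(X_{\tau_s})=0$. Hence $\tilde R^s_{\tau_s}=R^s_{\tau^*}$, and $\tau_s$ minimizes $\EE_x[\tilde R^s_\tau]$. Write $Z=Z_{b^*}$ and note that $\{Z>s\}\subset\{\tau_s=\infty\}\subset\{Z\geq s\}$. Applying \eqref{incr} to $\tau_{r'}$ and to $\tau_r$ gives
\[
\EE_x\big[(A(r')-A(r))\one_{\{Z>r'\}}\big]\leq V^*(r',x)-V^*(r,x)\leq\EE_x\big[(A(r')-A(r))\one_{\{Z\geq r\}}\big].
\]
Sum over a partition of $[0,s]$ and let its mesh tend to zero. Since $A$ is continuous, the sums inside both expectations converge to $A(s\wedge Z)$, and they are bounded by $A(T)$. Thus $V^*=W_{b^*}$, and \eqref{index} follows from the first assertion.
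\end{proof}

The system \eqref{index} can be solved by assigning the thresholds in increasing order.

\begin{thm}[Finite termination]\label{thm-finite}
For an arbitrary semi-Markov kernel, the following statements hold.
\begin{itemize}
\item[\rm(a)] Suppose that $E$ has $d$ elements. Given $W_{k-1}$, let $b_k$ be the least $s\in[0,T]$ such that $W_{k-1}(s,x)\geq g(x)$ for some $x\notin B_{k-1}$. Let $x_k$ be such a state, and obtain $W_k$ from \eqref{elim1}. Stop when no such $s$ exists. The procedure ends after $K\leq d$ steps, its last rule is optimal, and $W_K=V^*$.
\item[\rm(b)] Suppose that $E$ is a Borel space and $c$ is bounded. Let $n=\lceil\kappa\rceil$, $s_k=(k-1)T/n$ and $b^0\equiv\infty$. For $k=1,\ldots,n$, put $b^k=s_k$ on
\[
\{x:\ b^{k-1}(x)=\infty,\ W_{b^{k-1}}(s_k,x)\geq g(x)\}
\]
and $b^k=b^{k-1}$ elsewhere, and obtain $W_{b^k}$ from \eqref{elim}. Then $b^n$ is $\eps$-optimal, and $0\leq W_{b^n}-V^*\leq\eps$.
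\end{itemize}
\end{thm}

\begin{proof}
(a) Since $W_{k-1}(\cdot,x)$ is continuous and vanishes at $0$, the least $s$ is attained and $W_{k-1}(b_k,x_k)=g(x_k)$. For $s<b_k$ and $x\notin B_k$ we have $W_k(s,x)\leq W_{k-1}(s,x)<g(x)$. So $b_{k+1}\geq b_k$, and the procedure generates an elimination sequence. By Lemma \ref{lem-elim},
\[
W_K(T,x_k)=W_K(b_k,x_k)=W_{k-1}(b_k,x_k)=g(x_k).
\]
At termination, $W_K(T,\cdot)<g$ outside $B_K$. Thus \eqref{index} holds.

(b) Write $b=b^n$. By Lemma \ref{lem-elim}, $W_b=W_{b^{k-1}}$ on $[0,s_k]\times E$. Hence $b(x)$ is the first $s_k$ with $W_b(s_k,x)\geq g(x)$, and $W_b(T,\cdot)\geq g$ on $\{b<\infty\}$. If $b(x)=0$, then $W_b(T,x)=0$. Otherwise $s=(b(x)\wedge T)-T/n$ is one of the $s_k$, and $W_b(s,x)<g(x)$. Then
\[
W_b(T,x)=W_b(b(x)\wedge T,x)\leq g(x)+\|c\|T/n\leq g(x)+\eps.
\]
Apply Proposition \ref{prop-ver} with $\eta_1=\eps$ and $\eta_2=0$.
\end{proof}

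A step in Theorem \ref{thm-finite} uses a first-passage distribution, which is more than one application of $Q$. These step counts are therefore not directly comparable with \eqref{Neps}. Our main theorem counts all the work.

\begin{thm}[Computation in nearly linear time]\label{thm-fast}
Suppose that $E$ has $d$ elements, that $\Lambda\geq2$ satisfies \eqref{Lambda}, and that $\kappa=T\|c\|/\eps\geq1$. There is a deterministic algorithm that reads $O(d^2\kappa\log\Lambda)$ kernel values, performs
\[
O\big(d^2\kappa\,(d+\log\Lambda)\log^3(2d\kappa)\big)
\]
operations, and returns an $\eps$-optimal threshold rule $b$ and a step function $\widetilde V$ with $|\widetilde V-V^*|\leq\eps$ on $[0,T]\times E$.
\end{thm}

\begin{proof}
Change the units of time and cost so that $T=\|c\|=1$ and $\eps=1/\kappa$. Use Section 4 with $\eta=\eps/8$. Given $\widetilde W_{k-1}$, let $b_k$ be the least $s\in I$ with $s\geq b_{k-1}$ such that $\widetilde W_{k-1}(s,x)\geq g(x)$ for some $x\notin B_{k-1}$, and let $x_k$ be such a state. Stop when no such $s$ exists. This gives an elimination sequence of length $K\leq d$. Let $b$ be its last rule.

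By Lemma \ref{lem-elim} and Proposition \ref{prop-scheme}(a),
\[
W_K(1,x_k)=W_{k-1}(b_k,x_k)\geq g(x_k)-3\eta,\qquad1\leq k\leq K.
\]
For the opposite bound, let $x\in E$ and $s\in I$ with $s<b(x)$. Let $k\in\{0,\ldots,K\}$ be the largest index with $b_k\leq s$. Then $x\notin B_k$. Moreover $\widetilde W_k(s,x)<g(x)$, since otherwise the procedure would have chosen some $b_{k+1}\leq s$. Hence
\[
W_K(s,x)\leq W_k(s,x)<g(x)+3\eta.
\]
Take $s=1$ if $b(x)=\infty$, and $s=b(x)-\Delta$ if $0<b(x)<\infty$. The function $W_K(\cdot,x)$ is $1$-Lipschitz and constant on $[b(x),1]$, and $\Delta\leq\eta$. So $W_K(1,x)\leq g(x)+4\eta$. This also holds when $b(x)=0$, because then $W_K(1,x)=0$.

By Proposition \ref{prop-ver}, $b$ is $7\eta$-optimal and $|W_K-V^*|\leq4\eta$. Put $\widetilde V(s,x)=\widetilde W_K(\Delta\lfloor s/\Delta\rfloor,x)$. Then $|\widetilde V-V^*|\leq3\eta+\Delta+4\eta\leq\eps$.

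Each search for $(x_k,b_k)$ costs $O(dM)$ operations. By Proposition \ref{prop-scheme}(b), the total is $O(d^3M+d^2LM\log M)$ operations and $d^2m(L+1)$ kernel values. It remains to insert $M=O(\kappa\log^2(2d\kappa))$, $m=O(\kappa)$ and $L=O(\log\Lambda)$.
\end{proof}

The next theorem shows that none of the three factors in the number of kernel values can be reduced. It uses the classical adversary method for numerical integration.

\begin{thm}[Lower bound]\label{thm-lower}
Let $d\geq3$, $\Lambda\geq128$, $\kappa\geq2048$, $T=1$ and $\eps=1/\kappa$. There are costs $c$ and $g$ on $d$ states, with $\|c\|=1$ and $\|g\|\leq1$, that have the following property. Suppose that a deterministic algorithm accesses $Q$ only through kernel values, which it may choose adaptively. Suppose also that for every kernel satisfying \eqref{Lambda} it returns some $\tau\in\Gamma$ with $V^\tau(1,\cdot)\leq V^*(1,\cdot)+\eps$. Then for some such kernel the number of values it reads is at least
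\[
\frac{1}{2048}\,(d-2)^2\,\kappa\,\lfloor\log_2(\Lambda/8)\rfloor.
\]
\end{thm}

\begin{proof}
In this proof let $L=\lfloor\log_2(\Lambda/8)\rfloor\geq4$ and $a=2^{-L}/8\geq1/\Lambda$. Let $Y$ take values in $(a,1/8]$, with $\PP(Y>t)=a/t$ for $a\leq t<1/8$. Its mean satisfies
\[
\mu=a(1+L\log2)\leq aL\leq1/32.
\]
Put $p=16\mu\leq1/2$.

Let $E=F\cup\{o,\partial\}$ with $|F|=d-2$, and define a kernel $Q$ as follows. From $o$ the process moves after time $1/4$ to a uniformly chosen state of $F$. In a state of $F$ it waits for an independent copy of $Y$. It then moves to $\partial$ with probability $p$, and otherwise to a uniformly chosen state of $F$. From $\partial$ it returns to $\partial$ after time $1$. Let $c=\one_F$, let $g=1$ outside $o$, and let $g(o)=w:=\EE_o[A(1)]$, computed under $Q$.

Run the algorithm on $Q$, and suppose that it reads $q<\infty$ values, of which $q_{xy}$ concern the pair $(x,y)$. For $(x,y)\in F^2$, cut $(a,1/8]$ at the points $2^la$ and at the times read for this pair. This gives at most $q_{xy}+L$ cells $(t_{i-1},t_i]$, and $t_i\leq2t_{i-1}$. Define $Q^+$ by moving the sojourn time of each transition from $x$ to $y$ halfway to the right end of its cell. Define $Q^-$ in the same way with the left end. Every sojourn time stays in its cell. So both kernels satisfy \eqref{Lambda} and agree with $Q$ at every value read, and the algorithm returns the same $\tau$ for all three.

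Let $w^\pm$ be the value of $\EE_o[A(1)]$ under $Q^\pm$. The event $\{\tau=0\}$ depends only on $X_0$. If $\tau=0$ when $X_0=o$, then under $Q^-$ it loses at least $w-w^-$ against never stopping. Otherwise $R^1_\tau\geq A(1)$ when $X_0=o$, and under $Q^+$ it loses at least $w^+-w$ against stopping at once. Hence
\begin{equation}\label{fool}
\min\{w^+-w,\ w-w^-\}\leq\eps.
\end{equation}

We now bound both differences from below. The density of $Y$ on $(t_{i-1},t_i)$ is at least $a/t_i^2$. Also $1-t_{i-1}/t_i\geq\frac12\log_2(t_i/t_{i-1})$, so $\sum_i(1-t_{i-1}/t_i)\geq L/2$. For either sign, the mean displacement of the sojourn time for the pair $(x,y)$ is therefore at least
\[
\frac a4\sum_i\Big(1-\frac{t_{i-1}}{t_i}\Big)^2\geq\frac{aL^2}{16(q_{xy}+L)}.
\]
By convexity, its average over $F^2$ is at least
\[
\delta:=\frac{aL^2}{16(\bar q+L)},\qquad\text{where }\bar q:=\frac{q}{(d-2)^2}.
\]

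Started from $o$, the process has $N+1$ sojourns $Y_1,\ldots,Y_{N+1}$ in $F$, where $\PP(N=n)=p(1-p)^n$. Given $N$, the states visited in $F$ are independent and uniform, and the $Y_n$ are independent copies of $Y$, independent of these states. Under the natural coupling, $Q^\pm$ replaces $Y_n$ by $Y_n^\pm$ for $n\leq N$. Let $\Sigma$ and $\Sigma^\pm$ be the total times spent in $F$. Then $\Sigma^-\leq\Sigma\leq\Sigma^+\leq2\Sigma$, and the corresponding values of $A(1)$ are $\Sigma\wedge\frac34$ and $\Sigma^\pm\wedge\frac34$.

If $\Sigma-Y_n\leq1/4$ for some $n$, then $\Sigma\leq3/8$, so the truncation at $3/4$ has no effect. Given $N$, the sum $\Sigma-Y_n$ has mean $\mu N$ and is independent of $Y_n^\pm-Y_n$. Markov's inequality now yields
\[
\pm(w^\pm-w)\geq\EE\bigg[\sum_{n=1}^N|Y_n^\pm-Y_n|\,\one_{\{\Sigma-Y_n\leq1/4\}}\bigg]\geq\delta\,\EE[N(1-4\mu N)].
\]
We have $\EE[N^2]\leq2\EE[N]/p$, $8\mu/p=1/2$ and $\EE[N]=(1-p)/p\geq1/(2p)$. So the right side is at least
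\[
\frac{\delta}{4p}\geq\frac{\delta}{64aL}=\frac{L}{1024(\bar q+L)}.
\]
Together with \eqref{fool}, this gives $\bar q\geq L(\kappa/1024-1)\geq L\kappa/2048$.
\end{proof}

\begin{rem}
If reading a kernel value counts as an operation, then for fixed $d\geq3$ and in the range of Theorem \ref{thm-lower}, the running time in Theorem \ref{thm-fast} is optimal up to a factor $O(\log^3\kappa)$. We do not claim that its cubic dependence on $d$ is optimal. The lower bound does not cover randomized algorithms or other forms of access to $Q$, and the upper bound counts exact real operations, not bit operations.
\end{rem}

We close by collecting the steps of the procedure in Theorem \ref{thm-fast}.

\medskip
\noindent{\bf An algorithm (for an $\eps$-optimal threshold rule on a finite state space)}
\begin{description}
\item[\normalfont\it Step 1] (Rounding): Rescale so that $T=\|c\|=1$, and put $\eta=1/(8\kappa)$. Choose the parameters \eqref{param} and read the kernel values that determine $Q'$.
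\item[\normalfont\it Step 2] (Initialization): For each $z_j$ compute $\hat Q_j$ and $G_0$. Compute $a_0$ by \eqref{a0} and $\widetilde W_0$ by \eqref{scheme}. Put $b_0=0$, $B_0=\emptyset$ and $k=1$.
\item[\normalfont\it Step 3] (Selection): Find the least $b_k\in I\cap[b_{k-1},1]$ for which some $x_k\notin B_{k-1}$ satisfies $\widetilde W_{k-1}(b_k,x_k)\geq g(x_k)$. If there is none, go to \emph{Step 5}.
\item[\normalfont\it Step 4] (Elimination): Put $B_k=B_{k-1}\cup\{x_k\}$. Compute $\hat H_k$ and $G_k$ by \eqref{pivot}, and then $a_k$ and $\widetilde W_k$ by \eqref{scheme}. Increase $k$ by one and return to \emph{Step 3}.
\item[\normalfont\it Step 5] (Stopping rule): In the original units, put $b(x_i)=Tb_i$ for $i<k$ and $b=\infty$ elsewhere. For any horizon $s\leq T$, stop at the first $n$ with $s-S_n\geq b(X_n)$.
\end{description}

\end{document}
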